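# Variable Fixing for the Continuous Submodular Knapsack and Line Search Problems with a Nearly Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the Lovász extension of a submodular function of $n$ variables over the unit cube, subject to one linear equation with arbitrary real coefficients. Line search in a submodular polyhedron amounts to finding a Lagrange multiplier of this problem. An oracle call is one submodular minimization, in which variables may be fixed or tied together. We give a deterministic, strongly polynomial variable fixing method that makes $O(n\log^2 n)$ calls. The best earlier data-independent bound for line search that we know of is quadratic, and we show that Newton's method, which attains it, can take quadratically many steps. We also prove that finding the multiplier through this oracle requires, in the worst case, $n$ calls deterministically and $\Omega(n)$ calls with randomization. For positive coefficients, classical variable fixing is therefore exactly optimal among deterministic oracle methods.

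**Key Words.** Variable fixing, continuous knapsack problem, submodular functions, parametric minimization, line search, oracle complexity.

## 1 Introduction

Let $N:=\{1,\dots,n\}$ with $n\ge2$, let $e:=(1,\dots,1)$, and write $z(S):=\sum_{i\in S}z_i$. The *continuous submodular knapsack problem* is

$$\mathrm K:\qquad \min\ \hat f(x):=\int_0^1 f(\{i:x_i>\xi\})\,d\xi\quad\text{s.t.}\quad b^Tx=r,\quad 0\le x\le e. \tag{1}$$

Here $b\in\mathbb R^n$, $r\in\mathbb R$, and $f:2^N\to\mathbb R$ is submodular with $f(\emptyset)=0$, so its Lovász extension $\hat f$ is convex (Ref. 1). We assume that K is feasible.

A closely related task is *line search* in the submodular polyhedron. After the starting point is moved to the origin, we have $f\ge0$. If some $b_i>0$, the problem is

$$\mathrm{LS}:\qquad \max\{t:\ t\,b(S)\le f(S)\ \ \forall S\subseteq N\}=\min\{f(S)/b(S):\ b(S)>0\}. \tag{2}$$

Its value is a Lagrange multiplier of K for $r=0$. The continuous quadratic knapsack problem with one-sided bounds also reduces to such a minimum ratio (Section 5.1).

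The variable fixing methods of Bitran and Hax, Michelot and Kiwiel (Refs. 2–4) solve quadratic knapsack problems in at most $n$ iterations. Their Lagrangian solutions are monotone in the multiplier, so every trial multiplier fixes a variable. Monotonicity requires $b>0$, which Ref. 4, Section 2, arranges by reflecting variables. For $b>0$ the same mechanism works for K and LS, with one submodular minimization per iteration (Refs. 5–6).

Reflection, however, destroys submodularity. When $b$ has mixed signs, a trial multiplier need not fix anything. Nagano (Ref. 7) gave a strongly polynomial method for LS based on parametric search. Goemans, Gupta and Jaillet (Ref. 8) proved that the discrete Newton method takes at most $n^2+O(n\log^2n)$ minimizations, leaving open whether this order is tight. Ref. 9 gives a simpler $O(n^2)$ analysis of an accelerated variant. Bounds that depend on the size of the data appear in Ref. 10.

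Our main result is that the linear bound of variable fixing survives mixed signs, up to logarithmic factors. Both K and LS can be solved with $O(n\log^2n)$ submodular minimizations, for arbitrary real $f$, $b$ and $r$ (Theorem 4.1). This count includes all evaluations of $f$. Any strongly polynomial minimization routine, such as those of Refs. 11–13, may serve as the oracle.

Second, no sharper analysis of Newton's method could give this result. That method can take $(n-1)^2/4$ steps (Example 5.1).

Third, the result is optimal to within a factor of $O(\log^2n)$. Even for $b=e$, finding the multiplier takes $n$ oracle calls deterministically, and more than $n/8$ calls with randomization (Theorem 6.1). Thus median breakpoint searching, which needs only $O(\log n)$ trial multipliers for the quadratic knapsack problem (Ref. 14), has no counterpart here. This bound concerns oracle calls. It does not restrict the running time of methods that modify the minimization routine itself, such as that of Ref. 15.

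Several ingredients come from earlier work. Collecting implications between variables and contracting their cycles is due to Iwata, Fleischer and Fujishige (Ref. 11), and was combined with cutting planes in Ref. 12. Guessing a linear order with $O(n\log n)$ mistakes is a theme of learning theory (Refs. 16–17). Rounding at successive scales follows Tardos (Ref. 18). The layered functions of Section 6 were suggested by the evaluation lower bounds of Ref. 19. The new ingredient is a pair of coupled guesses, one locating the multiplier and the other estimating the error of that location. After $O(\log n)$ calls, either the problem is solved or one guess is refuted.

Section 2 collects the tools. The method is stated in Section 3 and analyzed in Section 4. Section 5 compares it with the classical methods, and Section 6 proves the lower bounds.

## 2 Basic Properties of the Problem

Throughout, $p:=n+1$. Given $U\subseteq N$ and disjoint nonempty *blocks* $K_1,\dots,K_k\subseteq N\setminus U$, the sets
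$$U\cup\bigcup_{j\in J}K_j,\qquad J\subseteq\{1,\dots,k\},$$
form a *block family*. A *call* specifies a block family and a vector $z\in\mathbb R^n$. It returns a member $S$ minimizing $f(S)-z(S)$, together with $f(S)$. This is an ordinary submodular minimization in $k\le n$ variables. For $k=0$ it is an evaluation of $f$.

If $b=0$, one call solves K. Otherwise, replacing $(b,r)$ by $(-b,-r)$ if necessary, we may assume that
$$\min_S b(S)\le r<\max_S b(S).$$
Define the Lagrangian, its minimum and the *gap* by
$$f_t(S):=f(S)-t\,b(S),\qquad \psi(t):=\min_S f_t(S),\qquad g_t(S):=f_t(S)-\psi(t)\ge0 .$$
A set with $g_t(S)=0$ is a *$t$-minimizer*. The function $-\psi$ is convex and piecewise linear. Its left and right slopes at $t$ are the least and greatest values of $b(S)$ over the $t$-minimizers. In particular,

$$t<t',\quad g_t(S)=g_{t'}(S')=0\quad\Longrightarrow\quad b(S)\le b(S'). \tag{3}$$

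**Theorem 2.1.** Exactly one number $t_*$ has $t_*$-minimizers $S^-,S^+$ with $b(S^-)\le r<b(S^+)$. The convex combination of their incidence vectors that satisfies $b^Tx=r$ solves K, with value $\psi(t_*)+t_*r$. If $f\ge0$ and $r=0$, then $t_*$ is the value of LS.

**Proof.** The number $t_*$ is the first breakpoint of $-\psi$ at which the right slope exceeds $r$. For feasible $x$,
$$\hat f(x)-t_*r=\int_0^1 f_{t_*}(\{i:x_i>\xi\})\,d\xi\ge\psi(t_*).$$
By convexity of $\hat f$, the stated combination attains this bound. Finally, if $t$ is the value in (2), then $f_t\ge0$, with equality at $\emptyset$ and at a set with $b(S)>0$. □

A *bracket* consists of numbers $t_L\le t_U$, a $t_L$-minimizer $S_L$ and a $t_U$-minimizer $S_U$, with $b(S_L)\le r<b(S_U)$. By (3), $t_*\in[t_L,t_U]$. Its *width* and *spread* are
$$w:=t_U-t_L,\qquad \sigma:=b(S_U)-b(S_L)>0.$$

To *update* the bracket with $t\in[t_L,t_U]$ and a $t$-minimizer $S$, we proceed as follows:

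- if $b(S_L)\le b(S)\le r$, replace $(t_L,S_L)$ by $(t,S)$;
- if $r<b(S)\le b(S_U)$, replace $(t_U,S_U)$ by $(t,S)$;
- otherwise, do nothing.

To *probe* $t\in(t_L,t_U)$ is to find a $t$-minimizer with one call and then update. By (3), a probe always replaces one end.

A set $S$ is *live* if $b(S_L)\le b(S)\le b(S_U)$ and $S$ is a $t$-minimizer for some $t\in[t_L,t_U]$. The sets $S_L$ and $S_U$ are live, and updates can only shrink the collection of live sets.

For any $S$, the slopes of $t\mapsto g_t(S)$ inside the bracket lie in

$$[\,b(S_L)-b(S),\ b(S_U)-b(S)\,]. \tag{4}$$

Consequently,

$$g_t(S)\le w\sigma\qquad\text{for all live }S\text{ and all }t\in[t_L,t_U]. \tag{5}$$

We add two dummy elements: $\top$ belongs to every set, and $\bot$ to none. A pair $(u,v)$ is *valid* if every live set containing $u$ contains $v$. Valid pairs stay valid after updates. A valid pair $(\top,v)$ fixes $v$ at 1, and a valid pair $(u,\bot)$ fixes $u$ at 0. When a block appears in a pair, it is represented by its least element.

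Let $\mathcal B$ be a block family, and let $X,Y$ be disjoint collections of its blocks. We write $\mathcal B(X,Y)$ for the members that contain all blocks of $X$ and no block of $Y$. The next result replaces the fixing rule of Ref. 4, Theorem 2.2.

**Lemma 2.1.** Suppose that $\mathcal B$ contains all live sets, $t\in\{t_L,t_U\}$, and
$$\varphi:=\min\{g_t(S):S\in\mathcal B(X,Y)\}>p^2w\sigma .$$
Given $\varphi$, two calls produce a valid pair $(u,v)\ne(\top,\bot)$ with $u\in X\cup\{\top\}$ and $v\in Y\cup\{\bot\}$.

**Proof.** All sets below belong to $\mathcal B$, and blocks are counted as single elements. The function $g:=g_t$ is nonnegative and submodular. Put $\alpha:=\varphi/p$ and $\alpha':=\alpha/p$.

Let $S'$ minimize $g(S)+\alpha|X\setminus S|$ among the sets avoiding $Y$. We choose $u$ so that

$$g(T)\ge\alpha\quad\text{whenever } u\in T \text{ and } T \text{ avoids } Y. \tag{6}$$

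If $X\subseteq S'$, take $u:=\top$. Then every $T$ avoiding $Y$ has $g(T)\ge\varphi-n\alpha=\alpha$. Otherwise take $u\in X\setminus S'$. For $T$ as in (6), the choice of $S'$ gives $g(S'\cup T)\ge g(S')+\alpha$. Hence
$$g(T)\ge g(S'\cup T)-g(S')+g(S'\cap T)\ge\alpha .$$

Next, let $S''$ minimize $g(S)+\alpha'|S\cap Y|$ among the sets containing $u$. If $S''$ avoids $Y$, take $v:=\bot$. By (6), every $T$ containing $u$ then has $g(T)\ge\alpha-n\alpha'=\alpha'$. Otherwise take $v\in S''\cap Y$. If $u\in T$ and $v\notin T$, then $g(S''\cap T)\ge g(S'')+\alpha'$, and so
$$g(T)\ge g(S''\cap T)-g(S'')+g(S''\cup T)\ge\alpha'.$$

In both cases, every set containing $u$ but not $v$ has gap at least $\alpha'>w\sigma$. By (5), no such set is live. The pair is not $(\top,\bot)$, because $S_L$ is live. □

Our last tool is standard. A *predictor* holds a point $y\in[0,1]^d$. It may be given a *cut*, that is, a linear inequality with nonzero normal that $y$ does not satisfy strictly. It then selects a new point.

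**Lemma 2.2** (Ref. 20; see Ref. 17 for this on-line use). For $0<\epsilon\le1/2$ there is a deterministic predictor with the following property. As long as some cube of side $\epsilon$ in $[0,1]^d$ satisfies all the cuts given, their number is $O(d\log(d/\epsilon))$. The work is polynomial in $d$, $\log(1/\epsilon)$ and the encoding length of the cuts.

Vaidya's method (Ref. 20) is needed only for the bound on the work. To bound the number of cuts, one may take the centroid of the remaining polytope. By Grünbaum's theorem (Ref. 21), each cut then removes more than a third of the volume, which cannot fall below $\epsilon^d$.

## 3 Variable Fixing Algorithm

The method stores valid pairs as the arcs of a digraph $G$ on $N\cup\{\top,\bot\}$. The variables in the strong component of $\top$ are fixed at 1, and we denote their set by $U$. Those in the component of $\bot$ are fixed at 0. The other strong components are the *free blocks*. Together with $U$, they define the *current family*, which contains every live set.

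A *main predictor* guesses an order of the free blocks, and this order yields a trial multiplier. An *auxiliary predictor* guesses a set whose gap estimates the distance from the trial multiplier to $t_*$. Auxiliary predictors handle only the blocks with large coefficients. They are restarted in *stages*, as these coefficients cancel or disappear.

Let
$$\eta:=1/(16p^6),\qquad L:=\lceil 6+8\log_2p\rceil .$$
For a point $y$ of an auxiliary predictor, put $y_\top:=1$ and $y_\bot:=0$.

**Algorithm 3.1.**

**Step 0. Initialization.** Put
$$\Gamma:=1+\max_i\max\{|f(\{i\})|,\ |f(N)-f(N\setminus\{i\})|\},$$
$$t_U:=\Gamma/\min\{|b_i|:b_i\ne0\},\qquad t_L:=-t_U.$$
Find minimizers $S_L$ and $S_U$. Let $G$ have the arcs $(\bot,i)$ and $(i,\top)$ for $i\in N$. Start the main predictor in $[0,1]^n$ with $\epsilon=1/n$. Set $B:=\infty$.

**Step 1. Stage check.** If the sum of $|b(K)|$ over the free blocks $K$ is less than $B/p$, begin a new stage as follows. Let $B$ be this sum, let $\mathcal B$ be the current family, and set
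$$U_0:=U,\qquad\theta:=B/(4p^4),\qquad \delta:=\theta/(4p).$$
For each block $K$ of $\mathcal B$, let $c_K$ be $b(K)/\delta$ rounded toward zero. Call $K$ *heavy* if $c_K\neq0$. Start four auxiliary predictors with $\epsilon=\eta/2$, indexed by $(s,\tau)\in\{1,-1\}\times\{0,\theta\}$. Each has one coordinate per heavy block.

**Step 2. Trial multiplier.** Let $x$ be the point of the main predictor. Sort the free blocks by nonincreasing values of $x$ at their representatives. Let $K$ be a free block with the largest $|b(K)|$. Let $A^-$ be the union of $U$ and the blocks preceding $K$. Put
$$A^+:=A^-\cup K,\qquad \hat t:=[f(A^+)-f(A^-)]/b(K).$$
If $t_L<\hat t<t_U$, probe $\hat t$. Then set
$$(s,t_0,S_1):=\begin{cases}(1,\,t_L,\,S_U)&\text{if }\hat t\le t_L,\\ (-1,\,t_U,\,S_L)&\text{if }\hat t\ge t_U.\end{cases}$$

**Step 3. Distance estimate.** Set $\tau:=\theta$ if $s[b(S_1)-r]\ge\theta$, and $\tau:=0$ otherwise. Using predictor $(s,\tau)$ as described below, obtain a point $y$ and a partition $(X,Y)$ of the heavy blocks such that

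$$y_u-y_v>\eta\quad\text{for all }u\in X\cup\{\top\},\ v\in Y\cup\{\bot\}, \tag{7}$$

$$s[b(S)-r]\ge\tau-\theta/2\quad\text{for all }S\in\mathcal B(X,Y). \tag{8}$$

Find a set $A$ minimizing $f_{t_0}$ over $\mathcal B(X,Y)$, and put
$$t':=t_0+4s\,g_{t_0}(A)/\theta .$$
If $t'=t_0$, update the bracket with $t_0$ and $A$. If $t_L<t'<t_U$, probe $t'$.

**Step 4. Stopping criterion and bisection.** If $t_L=t_U$, stop. Otherwise probe the midpoint of the bracket $L$ times in succession.

**Step 5. Variable fixing.**

(a) Suppose that $g_t(A')>p^2w\sigma$ for some $A'\in\{A^-,A^+\}$ and $t\in\{t_L,t_U\}$. Apply Lemma 2.1 to the current family, with the free blocks inside $A'$ and outside $A'$ as the two collections. Add the resulting pair $(u,v)$ to $G$. If it closes no cycle, give the cut $x_u\le x_v$ to the main predictor.

(b) Otherwise, compute $\min\{g_{t_L}(S):S\in\mathcal B(X,Y)\}$ and apply Lemma 2.1 to $\mathcal B,X,Y$ and $t_L$. For the resulting pair $(u,v)$, give the cut $y_u-y_v\le\eta$ to predictor $(s,\tau)$.

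**Step 6. Loop.** Return to Step 1.

The partition in Step 3 is found as follows. Define the integer
$$\rho:=\big\lceil(\tau+s[r-b(U_0)])/\delta\big\rceil-n,$$
which depends only on the stage and on $(s,\tau)$. While the point $y$ of predictor $(s,\tau)$ satisfies $s\,c^Ty\le\rho-1$, give it the cut $s\,c^Ty\ge\rho-1$. This needs no calls.

The coordinates of the final $y$ divide $[0,1]$ into at most $p$ intervals. On the interior of each, the level set $\{K:y_K>\xi\}$ is constant. Choose an interval longer than $\eta$ whose level set $X$ has $s\,c(X)\ge\rho-1$. Let $Y$ consist of the other heavy blocks.

## 4 Convergence of the Variable Fixing Algorithm

By submodularity, every marginal value of $f$ lies in $(-\Gamma,\Gamma)$. Hence at Step 0 the set $S_L$ minimizes $b(S)$ and $S_U$ maximizes it, so we start with a bracket.

Throughout a stage, $S_L$ and $S_U$ belong to $\mathcal B$, so $0<\sigma\le B$. In particular, each stage has a heavy block. By (4),

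$$|g_t(S)-g_{\tilde t}(S)|\le B|t-\tilde t|\qquad\text{for }S\in\mathcal B,\quad t,\tilde t\in[t_L,t_U]. \tag{9}$$

The test at Step 1 ensures that the block selected at Step 2 satisfies

$$|b(K)|>B/p^2 . \tag{10}$$

We first check Step 3.

**Lemma 4.1.** The procedure for Step 3 finds $y,X,Y$ satisfying (7) and (8). In a stage with $k$ heavy blocks, each auxiliary predictor receives $O(k\log n)$ cuts.

**Proof.** We have $\|c\|_1\le B/\delta=16p^5$, so $\eta\|c\|_1\le1/p$. If $S\in\mathcal B$ has incidence vector $\chi$ on the heavy blocks, then

$$|b(S)-b(U_0)-\delta\,c^T\chi|\le n\delta . \tag{11}$$

Whenever predictor $(s,\tau)$ is consulted, the set $S_1$ is live and $s[b(S_1)-r]\ge\tau$. Let $\chi$ be its incidence vector. By (11) and integrality, $s\,c^T\chi\ge\rho$. Also $\chi_u\le\chi_v$ for every pair used in an earlier cut of this predictor, because these pairs are still valid.

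Therefore every point of $[0,1]^k$ within maximum-norm distance $\eta/2$ of $\chi$ satisfies all the cuts given so far. These points form a cube of side $\eta/2$. By Lemma 2.2, the predictor has received $O(k\log n)$ cuts, and in particular the while loop ends. At most one further cut follows its last consultation.

At the end of the loop,
$$\rho-1<s\,c^Ty=\int_0^1 s\,c(\{K:y_K>\xi\})\,d\xi .$$
Some interval is longer than $\eta$. Suppose that the integrand, an integer, were at most $\rho-2$ on all such intervals. On the remaining intervals, whose total length is at most $p\eta$, it would be at most $\rho-2+\|c\|_1$. The integral would then be at most $\rho-1$, a contradiction.

Thus the required interval exists, and its length gives (7). For $S\in\mathcal B(X,Y)$, (11) and the definition of $\rho$ give
$$s[b(S)-r]\ge\tau-(2n+1)\delta\ge\tau-\theta/2 ,$$
which is (8). □

Step 3 makes either the width or the spread small.

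**Lemma 4.2.** After Step 3, either $w\le4g_{t_0}(A)/\theta$ or $\sigma<2\theta$.

**Proof.** Put $\Delta:=4g_{t_0}(A)/\theta$. Call $t_0$ the near end of the bracket, and the other end the far end. If $\Delta$ is at least the width before Step 3, the first alternative holds.

Otherwise the bracket is updated with a $t'$-minimizer $S$, where $S=A$ if $\Delta=0$. If $\Delta>0$, then
$$0\le f_{t'}(A)-f_{t'}(S)\le g_{t_0}(A)+s\Delta\,[b(S)-b(A)].$$
In both cases $s[b(S)-b(A)]\ge-\theta/4$. By (8),

$$s[b(S)-r]\ge\tau-3\theta/4 . \tag{12}$$

If the update replaces the far end, then $w=\Delta$. If it does not, then $s[b(S)-r]\le0$ by (3). Now (12) forces $\tau=0$, so $s[b(S_1)-r]<\theta$. After the update, the set $S_0$ at the near end satisfies $s\,b(S_0)\ge s\,b(S)$. Hence
$$\sigma=s[b(S_1)-b(S_0)]<\theta+3\theta/4 .\qquad\square$$

The central fact is that Step 5 always succeeds.

**Lemma 4.3.** If the algorithm reaches Step 5 and case (a) does not apply, then
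$$\min\{g_{t_L}(S):S\in\mathcal B(X,Y)\}>p^2w\sigma .$$

**Proof.** At Step 5 we have $w>0$. Suppose first that $\sigma<2\theta$. The identity
$$[g_{t_L}(A^+)-g_{t_U}(A^+)]-[g_{t_L}(A^-)-g_{t_U}(A^-)]=w\,b(K)$$
involves four nonnegative gaps. By (10), one of them is at least
$$w|b(K)|/2>wB/(2p^2)=2p^2\theta w>p^2w\sigma .$$
Then case (a) applies, contrary to assumption.

Hence $\sigma\ge2\theta$. Bisection does not increase the spread, so the first alternative of Lemma 4.2 held after Step 3. Write $g_*:=g_{t_*}$, and define
$$\mu:=\max\Big\{g_*(A^-),\ g_*(A^+),\ \min_{S\in\mathcal B(X,Y)}g_*(S)\Big\}.$$
The algorithm does not know $\mu$. We show that it has nevertheless made $wB$ much smaller than $\mu$.

By the definition of $\hat t$,
$$(\hat t-t_*)\,b(K)=g_*(A^+)-g_*(A^-).$$
Since $t_0$ lies between $\hat t$ and $t_*$, (10) gives
$$|t_0-t_*|\le|\hat t-t_*|\le p^2\mu/B .$$
By (9) and the choice of $A$,
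$$g_{t_0}(A)\le\mu+B|t_0-t_*|\le2p^2\mu .$$
Thus the width after Step 3 is at most $8p^2\mu/\theta=32p^6\mu/B$. Since $2^L\ge64p^8$, the width at Step 5 satisfies
$$wB\le\mu/(2p^2).$$

By (9), replacing $t_*$ by $t_L$ lowers each of the three terms defining $\mu$ by at most $wB$. So one of these terms, evaluated at $t_L$, is at least
$$\mu-wB\ge(2p^2-1)wB>p^2w\sigma .$$
Case (a) does not apply, so it is the third term. □

**Theorem 4.1.** Let $f$ be submodular with $f(\emptyset)=0$, and let $\min_Sb(S)\le r<\max_Sb(S)$.

(a) Algorithm 3.1 is well defined and stops after $O(n\log n)$ iterations with $t_L=t_U=t_*$. Its final bracket solves K and, if $f\ge0$ and $r=0$, also LS.

(b) It makes $O(n\log^2n)$ calls, including all evaluations of $f$.

(c) Its other arithmetic operations and comparisons are bounded in number by a polynomial in $n$. For rational data, all numbers have encoding length polynomial in $n$ and in the largest encoding length of $r$, the $b_i$ and the values of $f$.

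**Proof.** Lemmas 4.1, 4.3 and 2.1 show by induction that every step can be executed and that all pairs found are valid. Each iteration except the last ends in one of three ways.

*An arc closes a cycle in $G$.* Its ends were in different strong components, so the number of components drops. This happens at most $n$ times. Pairs found in case (a) that involve a dummy element are always of this kind.

*The main predictor receives a cut.* Here $u$ precedes $v$ in the order of Step 2, so $x_u\ge x_v$ and the cut is admissible. The pairs used for these cuts form an acyclic digraph on $N$, since none of them closed a cycle in $G$. Number $N$ by a permutation $\pi$ with $\pi(u)<\pi(v)$ for all such pairs. Then the cube
$$\prod_{i\in N}\Big[\frac{\pi(i)-1}{n},\ \frac{\pi(i)}{n}\Big]$$
satisfies all the cuts. By Lemma 2.2, there are $O(n\log n)$ of them.

*An auxiliary predictor receives a cut.* This cut is admissible by (7). The free blocks that ever occur form a laminar family, so there are fewer than $2n$ of them. A block $K$ can be heavy only in stages with
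$$|b(K)|\le B\le16p^5|b(K)| .$$
From one stage to the next, $B$ falls by a factor greater than $p\ge3$. Thus each block is heavy in at most eight stages. The numbers of heavy blocks in all stages therefore sum to at most $16n$. By Lemma 4.1, there are $O(n\log n)$ auxiliary cuts in total.

This bounds the number of iterations, and Theorem 2.1 gives the rest of (a). Step 0 makes $O(n)$ calls and each iteration makes at most $L+8$, which gives (b).

For (c), note that $|r-b(U_0)|\le B$. Hence $c_K$ and $\rho$ are integers of magnitude $O(p^5)$, and can be found by binary search. All cuts have coefficients with $O(\log n)$ bits, so the predictors do work polynomial in $n$.

Each new multiplier is an affine function of $t_L$ and $t_U$ whose coefficients have polynomial encoding length. If the two ends are kept over a common denominator, their length grows by a polynomial amount per update. The penalties in Lemma 2.1 are computed directly from the ends and the data. □

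## 5 Relations with Other Methods

### 5.1 The Quadratic Knapsack Problem

Consider minimizing $\sum_i(\tfrac12d_ix_i^2-a_ix_i)$ subject to $\beta^Tx=R$ and $x\ge0$, where $d,\beta>0$ and $R>0$. Its multiplier $\lambda$ solves
$$\sum_i\beta_i\max\{a_i-\lambda\beta_i,\,0\}/d_i=R.$$
Equivalently, $-\lambda=\min_{S\ne\emptyset}f(S)/b(S)$, where
$$b_i:=\beta_i^2/d_i,\qquad f(S):=R-\sum_{i\in S}a_i\beta_i/d_i\quad(S\neq\emptyset),\qquad f(\emptyset):=0.$$
This $f$ is submodular, and $-\lambda$ is the number $t_*$ for $r=0$.

The discrete Newton method replaces $t$ by $f(S)/b(S)$, where $S$ is a $t$-minimizer. For this $f$, that is the multiplier formula of Ref. 4, Eq. (10), so Newton's method is Michelot's variable fixing method. We do not claim that K contains the quadratic problem with two-sided bounds.

### 5.2 Positive Coefficients

For $b>0$ no predictors are needed. The following argument is classical (Refs. 5–6). We record the exact count for comparison with Section 6.

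**Lemma 5.1.** If $b>0$, then $n$ calls suffice to find $t_*$ and solve K.

**Proof.** Start with $S_L=\emptyset$ and $S_U=N$, which are minimizers for sufficiently small $t_L$ and sufficiently large $t_U$. Evaluate $f(N)$.

Given $S_L\subset S_U$, choose $t$ with $f_t(S_L)=f_t(S_U)$. Then $t\in[t_L,t_U]$. For any $T$, submodularity and $b>0$ give
$$f_t(T\cup S_L)-f_t(T)\le f_t(S_L)-f_t(T\cap S_L)\le f_{t_L}(S_L)-f_{t_L}(T\cap S_L)\le0 .$$
Similarly, $f_t(T\cap S_U)\le f_t(T)$. Hence some $t$-minimizer lies between $S_L$ and $S_U$.

If $|S_U\setminus S_L|=1$, both sets are therefore $t$-minimizers and $t=t_*$. Otherwise one call either shows the same or finds a $t$-minimizer strictly between them. That set replaces $S_L$ or $S_U$ and fixes at least one more variable. At most $n-1$ such calls are made. □

### 5.3 Newton's Method with Mixed Signs

The quadratic bound of Ref. 8 has the right order.

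**Example 5.1.** Let $n=2m+1$ with $m\ge2$, and put $\epsilon:=1/(4m^2)$. Name the elements $o,u_1,\dots,u_m,v_1,\dots,v_m$. Let
$$b_o=0,\qquad b_{u_i}=m,\qquad b_{v_j}=-1\ \ (j<m),\qquad b_{v_m}=-m^2 .$$
Each arc $(u_i,o)$ has capacity 1. The arc $(u_i,v_j)$ has number $k=(i-1)m+j$ and capacity $\epsilon^k$. Let $f(S)$ be the total capacity leaving $S$. Define
$$S_k:=\{o,\ u_i,\dots,u_m,\ v_1,\dots,v_{j-1}\},\qquad\text{so that}\quad b(S_k)=m^2-k+1 .$$

For $t>t_*$, every $t$-minimizer has $b(S)>0$ and contains $o$. Consider any set $S$ with these two properties. It contains some $u_i$ and omits $v_m$, so a numbered arc leaves it. Let $(u_i,v_j)$, with number $\ell$, be the first such arc. Then $S$ omits $u_1,\dots,u_{i-1}$ and contains $v_1,\dots,v_{j-1}$. Hence
$$\epsilon^\ell\le f(S)<\epsilon^\ell+2\epsilon^{\ell+1},\qquad b(S)\le b(S_\ell),$$
and $b(S)=b(S_\ell)$ only for $S=S_\ell$.

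Let $t=f(S_k)/b(S_k)$ with $k<m^2$. Then $4\epsilon^{k+1}\le t\le\epsilon^k$, and there are three cases.

- If $\ell<k$, then $f(S)\ge4m^2\epsilon^k$, so $f_t(S)>0$.
- If $\ell=k$, then either $S=S_k$ and $f_t(S)=0$, or $f_t(S)\ge t-2\epsilon^{k+1}>0$.
- If $\ell>k$, then $f(S)<t$. Since $b$ is integral, $f_t(S)$ is negative, and it is least when $b(S)$ is largest.

Thus $S_{k+1}$ is the unique $t$-minimizer. In the same way, $S_1$ is the unique minimizer for every $t\ge1/m$. This covers the usual starting value $\min\{f(\{i\})/b_i:b_i>0\}$. Newton's method therefore visits all $m^2=(n-1)^2/4$ sets $S_k$.

## 6 Lower Bounds

In this section an algorithm learns about $f$ only through calls. Its other computations are unrestricted.

**Theorem 6.1.** Let $b=e$ and $0\le r<1$. Consider algorithms that find $t_*$ for every nonnegative submodular $f$ with $f(\emptyset)=0$.

(a) A deterministic algorithm makes at least $n$ calls in the worst case. Thus Lemma 5.1 is exactly optimal.

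(b) A randomized algorithm that makes at most $q$ calls and succeeds with probability at least $2/3$ on every input has $q>n/8$.

For $r>0$, the same bounds hold for finding the optimal value of K.

**Proof.** *The functions.* Choose $Z\subseteq N$ with $1\in Z$, and digits $d_1,\dots,d_{n+1}\in\{1,\dots,n^2\}$. Put
$$\epsilon_j:=(17n^4)^{-j},\qquad \lambda_j:=7n\sum_{i\le j}d_i\epsilon_i .$$
Let $s_j:=1$ if $j\in Z$, and $s_j:=-1$ otherwise. For $S\ne Z$, let $j(S)$ be the first element at which $S$ and $Z$ differ, and let $j(Z):=n+1$. Define $F(Z):=\lambda_{n+1}|Z|$ and, for $j=j(S)\le n$,
$$F(S):=\lambda_j|S|+\epsilon_j\big(2n+s_j\,|S\cap\{j+1,\dots,n\}|\big).$$
For $k>j$ we have $0<\lambda_k-\lambda_j\le14n^3\epsilon_{j+1}$. Therefore

$$0\le F(S)-\lambda_j|S|\le\epsilon_j\quad\text{if }j(S)>j, \tag{13}$$

$$0\le F(S)-\lambda_j|S|\le3n\epsilon_j\quad\text{if }j(S)\ge j. \tag{14}$$

To check submodularity, take $i<k$ outside $S$. We compare the marginal values of $k$ at $S$ and at $S\cup\{i\}$. If $j(S)<i$, they are equal. Otherwise there are two cases.

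- If $i\in Z$, the first is $\lambda_i+\epsilon_i$. By (13), the second is at most this.
- If $i\notin Z$, the second is $\lambda_i-\epsilon_i$. By (13), the first is at least this.

So $F$ is submodular. Obtain $f$ by lowering $F(\emptyset)$ to 0, which preserves submodularity.

For $S\notin\{\emptyset,Z\}$ and $j=j(S)$,
$$f(S)\ge(\lambda_j+\epsilon_j)|S|>\lambda_{n+1}|S| .$$
Hence $t_*=\lambda_{n+1}$, and the optimal value of K is $r\lambda_{n+1}$.

*What one call reveals.* Say that we are in *state $j$* if $d_1,\dots,d_j$ and $Z\cap\{1,\dots,j\}$ have been disclosed. This determines $f(S)$ whenever $j(S)\le j$. We begin in state 1, and the oracle breaks ties by a fixed rule.

Consider a call with vector $z$ in state $j\le n$. The members of its family with $j(S)>j$, if there are any, form a block family $\mathcal B'$. If there are none, the answer is already determined.

Call a value of $d_{j+1}$ *bad* if some block $K$ of $\mathcal B'$ satisfies
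$$\big|\,z(K)-\lambda_{j+1}|K|\,\big|\le3n\epsilon_{j+1}.$$
The possible values of $\lambda_{j+1}$ are $7n\epsilon_{j+1}$ apart. So each block makes at most one value bad, and at most $n$ values are bad.

Suppose that $d_{j+1}$ is not bad. Let $T\in\mathcal B'$ contain exactly the blocks with $z(K)>\lambda_{j+1}|K|$. By (14), $T$ is the unique minimizer of $f-z$ on $\mathcal B'$. It depends only on the disclosed data and $d_{j+1}$. Consequently, the answer to the call is determined in state $j(T)$.

*Deterministic algorithms.* In each of the first $n-1$ calls, an adversary picks a value of $d_{j+1}$ that is not bad, and makes $Z$ differ from $T$ at $j+1$. The state rises by at most one per call, so it is at most $n$ after these calls. All values of $d_{n+1}$ are still possible, and they give different values of $t_*$. This proves (a).

*Randomized algorithms.* Choose the digits, and the membership of $2,\dots,n$ in $Z$, independently and uniformly. After a call with $\mathcal B'$ nonempty, move to state $n+1$ if $d_{j+1}$ is bad, and to state $j(T)$ otherwise. The undisclosed data remain independent and uniform.

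A bad digit has probability at most $1/n$ and raises the state by at most $n$. Otherwise $j(T)-j$ is a truncated geometric variable with mean at most 2. Each call therefore raises the state by at most 3 in expectation.

By Markov's inequality, state $n+1$ is reached within $q$ calls with probability at most $3q/n$. In any other state, the output is correct with probability at most $1/n^2\le1/4$. Hence $2/3\le3q/n+1/4$, which gives $q\ge5n/36>n/8$. □

Thus the deterministic worst-case number of calls needed to find $t_*$ is exactly $n$ for positive coefficients. For arbitrary coefficients it lies between $n$ and $O(n\log^2n)$. Whether the logarithmic factors can be removed remains open.
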